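\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{property}{Property}

\def\R{\mathbb{R}}
\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\F{{\bf F}}
\def\G{{\bf G}}\def\H{{\bf H}}\def\I{{\bf I}}\def\J{{\bf J}}
\def\M{{\bf M}}\def\O{{\bf O}}\def\P{{\bf P}}\def\Q{{\bf Q}}
\def\S{{\bf S}}\def\V{{\bf V}}\def\W{{\bf W}}\def\X{{\bf X}}\def\Y{{\bf Y}}
\def\e{\boldsymbol{e}}\def\p{\boldsymbol{p}}\def\q{\boldsymbol{q}}
\def\u{\boldsymbol{u}}\def\v{\boldsymbol{v}}\def\w{\boldsymbol{w}}
\def\y{\boldsymbol{y}}\def\vc{\boldsymbol{c}}
\def\evw{\widehat{\boldsymbol{w}}}
\def\om{\overline{m}}\def\oX{\overline{\bf X}}
\def\cV{\mathcal{V}}\def\cS{\mathcal{S}}\def\cU{\mathcal{U}}\def\cK{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Optimal depth of extended linear self-attention\\ for in-context learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

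\begin{document}

\maketitle

\begin{abstract}
A transformer can solve a task from examples placed in its prompt, and
linear self-attention is a standard model of this ability. Hagiwara
extended it by bias matrices, showed that the extended component can
output constants, its input and matrix products, and implemented each
gradient descent step of ridge regression by two layers. In this paper,
we determine what networks of these components compute and how deep they
must be. With $h$ heads and a fixed number of extra rows, the least depth
that realizes every polynomial map of degree $D$ in $k\ge2$ input entries
is $\max\{\log_3D,(k/2)\log_{h+1}D\}+O(1)$. With unlimited heads and at
least two input rows, it is exactly $\lceil\log_3(2D+1)\rceil$. For ridge
regression with spectrum in $[\alpha,\kappa\alpha]$, the smallest
worst-case relative error at depth $L$ is exactly
$1/T_N((\kappa+1)/(\kappa-1))$, where $T_N$ is the Chebyshev polynomial
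of degree $N=(3^L-1)/2$. Three heads and linear width attain this value.
For least squares, one head without biases is within one layer of the
optimum.
\end{abstract}

\section{Introduction}

Large language models can answer a new query from a few examples given
in the prompt, with no change of their weights \cite{Brown}. This is
called in-context learning. Since \cite{Garg}, linear regression has been
the basic task for studying its mechanism. This paper is about the number
of layers and heads that such computations require.

\cite{Oswald,Akyurek,Bai} have constructed attention layers that perform
gradient descent. For condition number $\kappa$ and accuracy $\eps$, this
takes $O(\kappa\log(1/\eps))$ layers. \cite{Fu,Giannou} have implemented
Newton's iteration for the matrix inverse, which reduces the depth to
$O(\log\kappa+\log\log(1/\eps))$. \cite{Vladymyrov} has proved the same
order for the GD$^{++}$ algorithm of \cite{Oswald}, and \cite{Lutz} has
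obtained it for block matrix completion. In the other direction,
\cite{Gatmiry} has proved a lower bound of order $\log\kappa$ at constant
accuracy. It has also implemented Chebyshev iteration by
$O(\sqrt\kappa\log(1/\eps))$ layers of a restricted form. These results
give the order of the depth, but not its value.

Our starting point is the extended linear self-attention (ELSA) of
Hagiwara \cite{Hagiwara}, in which each of the three factors of a linear
self-attention (LSA) has a bias matrix. \cite{Hagiwara} has shown that
ELSA can output a constant, its input or a product of submatrices. It has
then implemented $T$ gradient steps of ridge regression by $2T+2$ layers
with four heads, under an input that simply lists the variables.
Recently, Gai, Li and Zhang \cite{Gai} have shown that LSA networks
represent every map $\A\mapsto\A\P(\A^\top\A)$ with polynomial $\P$, at
the smallest depth that its degree permits. Their model has no biases,
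and their number of heads grows with the target. They do not claim
optimality in heads or width.

We strengthen both parts of \cite{Hagiwara}. First, we describe all maps
computed by ELSA networks of a given depth (Property \ref{p:class}). We
then find, for every fixed number of heads, the depth needed for all
polynomial maps of degree $D$, up to an additive constant (Property
\ref{p:heads}). Second, we find the exact minimax error of ridge
regression at every depth, and attain it with three heads and linear
width (Property \ref{p:main}). The least depth for error $\eps$ is thus
given by a closed formula, whose size is
$\frac12\log_3\kappa+\log_3\ln(1/\eps)+O(1)$. Properties \ref{p:heads}
and \ref{p:main} are the main results. The same formula holds to within
one layer for the input of \cite{Hagiwara} with no extra columns. It also
holds to within one layer for the single-head LSA model of
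\cite{Vladymyrov,Gatmiry}, once the embedding dimension is enlarged from
$d+1$ to $2d+1$.

Several ingredients are borrowed. The degree bound $3^L$ is well known
\cite{Levine,Gai}. The characterization in Property \ref{p:class} is
essentially the theorem of \cite{Gai} for an input with an identity block
appended. Writing a polynomial as a bilinear form in two short lists of
monomials, and proving optimality by counting parameters, follow
\cite{PS}. The regression lower bound refines the rescaling argument of
\cite{Gatmiry}. Chebyshev acceleration is classical both for linear
iterations \cite{GV} and for Newton's iteration \cite{Pan}, and
transforming the data by a cubic map in every layer is the idea of
GD$^{++}$.

Section 2 treats general polynomial maps. Section 3 treats ridge
regression by LSA and by ELSA. Section 4 gives conclusions and open
questions.

\section{Networks of extended linear self-attention}

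\subsection{Some notations}

We write $\I$, $\O$ and $\e_i$ for an identity matrix, a zero matrix and
the $i$-th coordinate vector, whose sizes follow from the context. The
$(i,j)$-entry of $\A$ is $\A[i,j]$. The Euclidean norm is $\|\cdot\|$, and
${\rm i}$ is the imaginary unit. We put
\begin{align}
N_l:=(3^l-1)/2,\qquad\text{so that}\quad N_0=0,\quad N_{l+1}=3N_l+1.
\end{align}

\subsection{Layers and attention matrices}

For an $\om\times s$ matrix $\H$, an ELSA head \cite{Hagiwara} is
\begin{align}
{\rm ELSA}_\theta(\H)=(\H\W_3+\B_3)(\H\W_1+\B_1)^\top(\H\W_2+\B_2),
\end{align}
where $\theta$ consists of real $s\times s$ matrices $\W_i$ and real
$\om\times s$ matrices $\B_i$. It is an LSA head if all $\B_i$ vanish. We
call the product of the first two factors its attention matrix. A network
with depth $L$, width $s$ and $h$ heads is
\begin{align}
\H_{l+1}=\H_l+\sum_{j=1}^h{\rm ELSA}_{\theta_{l,j}}(\H_l),
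\qquad l=0,\ldots,L-1.
\end{align}
We regard the columns of $\H_l$ as functions of the input variables. Let
$\cV_l$ be the real linear span of these columns and of the constant
vectors. Let $\cS_l$ be the span of the matrices $\p\q^\top$ with
$\p,\q\in\cV_l$.

\begin{property}
\label{p:layer}
\begin{itemize}
\item[(a)] The entries of $\H_l$ are polynomials of degree at most $3^l$
in the entries of $\H_0$.
\item[(b)] The possible actions of a layer on $\H_l$ are exactly the
following. Choose $\S_1,\ldots,\S_h$, each a sum of at most $s$ products
$\p\q^\top$ with $\p,\q\in\cV_l$. Add to each column an element of
$\S_1\cV_l+\cdots+\S_h\cV_l$, chosen separately for each column.
\item[(c)] If at least $\om$ columns of $\H_l$ are identically zero, then
the $\S_j$ in (b) can be arbitrary elements of $\cS_l$.
\end{itemize}
\end{property}
\begin{proof}
A layer is cubic, which gives (a). The columns of $\H_l\W+\B$ range
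independently over $\cV_l$, which gives (b). In (c) we have
$\dim\cV_l\le s$, and it suffices to expand the left factors $\p$ in a
basis of $\cV_l$.
\end{proof}

Part (a) remains true if constant masks are inserted or if the skip
connections are placed differently. In particular, it covers the modules
of \cite{Hagiwara}.

In the rest of this section, the input is an $m\times n$ matrix $\A$. It
occupies the upper left corner of $\H_0$, and all other entries are zero.
Here $\om\ge m$ and $s\ge2n$. The network computes
$\Phi:\R^{m\times n}\to\R^{m\times n}$ if the upper right $m\times n$
submatrix of $\H_L$ equals $\Phi(\A)$ for every $\A$. To store a vector
means to add it to an unused zero column outside the output position. We
always keep $\om$ columns unused, so that (c) applies.

\subsection{Maps computed at a given depth}

We first allow any number of heads.

\begin{property}
\label{p:class}
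A map $\Phi$ is computed by a network of depth $L\ge1$ if and only if
\begin{align}
\label{eq:class}
\Phi(\A)=\A\,\P(\A,\A^\top\A)+\Q(\A,\A^\top\A),
\end{align}
where the entries of $\P$ and $\Q$ are polynomials of total degree at
most $N_L$ in the entries of their two arguments. If $m\ge2$ and $D\ge1$,
the least depth at which all polynomial maps of degree at most $D$ are
computed is $\lceil\log_3(2D+1)\rceil$.
\end{property}
\begin{proof}
Let $\cU_N$ be the span of the vectors
$\vc_0\prod_{i=1}^N(\vc_i^\top\vc_i')$, where each $\vc_i$ and $\vc_i'$
is a column of $\H_0$ or a coordinate vector. The inner products that
occur are $0$, $1$ and the entries of $\A$ and $\A^\top\A$. Hence
$\cU_N\subset\cU_{N+1}$. Also, (\ref{eq:class}) says that each column of
$\Phi$ consists of the first $m$ entries of an element of $\cU_{N_L}$.

The products $\p\q^\top\v$ with $\p,\q,\v\in\cU_N$ lie in $\cU_{3N+1}$.
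They also span it. Indeed, in a generator of $\cU_{3N+1}$ we can single
out one factor $\vc^\top\vc'$ and attach $N$ of the remaining factors to
each of $\vc_0$, $\vc$ and $\vc'$. Since $\cV_0=\cU_0$, Property
\ref{p:layer} gives $\cV_l\subset\cU_{N_l}$ for every network.
Conversely, with one head for each generator, the $l$-th layer can store
all generators of $\cU_{N_l}$ for $l<L$. The last layer then writes any
elements of $\cU_{N_L}$ into the output columns. This proves the first
claim.

Taking $\P=\O$ shows that $D\le N_L$ is sufficient for all maps of degree
at most $D$. For necessity, suppose that (\ref{eq:class}) holds for
$\Phi(\A)=\A[1,1]^D\e_1\e_1^\top$. It is a polynomial identity, so it also
holds for complex $\A$. Put $\v=\e_1+{\rm i}\e_2$ and $\A=t\v\e_1^\top$.
Since $\v^\top\v=0$, both $\A^\top\A$ and $\v^\top\A$ vanish. Thus
\[
t^D=\v^\top\Phi(\A)\e_1=\v^\top\Q(t\v\e_1^\top,\O)\e_1 .
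\]
The right side has degree at most $N_L$ in $t$, so $D\le N_L$.
\end{proof}

Unlike in \cite{Gai}, the degree bound is therefore not the only
obstruction. Depth $L$ produces some maps of degree $3^L$, but it misses
a map of degree $(3^L+1)/2$.

\subsection{Depth under a fixed number of heads}

The preceding construction needs more heads as $D$ grows. We next fix the
number of heads.

\begin{property}
\label{p:heads}
Fix $h\ge1$, $m$ and $n$ with $k:=mn\ge2$, and $\om\ge k+2$. Let $L(D)$
be the least depth at which every polynomial map of degree at most $D$ is
computed by a network with $h$ heads, $\om$ rows and arbitrary width.
Then, as $D\to\infty$,
\begin{align}
\label{eq:tradeoff}
L(D)=\max\Bigl\{\log_3D,\ \frac k2\log_{h+1}D\Bigr\}+O(1).
\end{align}
The upper bound is attained with width $O(D^{k/2})$. At depth
$O(\log D)$, width $\Omega(D^{k/2}/\sqrt{\log D})$ is necessary. The
implied constants depend only on $h$, $m$, $n$ and $\om$.
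\end{property}
\begin{proof}
Put $b:=h+1$.

\emph{Lower bounds.} Property \ref{p:layer}(a) gives $3^L\ge D$. For the
second term, we describe networks of every width by one finite set of
parameters. Let $\G_0$ consist of the first $n$ columns of $\H_0$ and the
$\om$ coordinate vectors, and put $g:=n+\om$. For real square matrices
$\C_{l,j}$ of size $gb^l$, define
\[
\S_{l,j}=\G_l\C_{l,j}\G_l^\top,\qquad
\G_{l+1}=[\G_l~~\S_{l,1}\G_l~~\cdots~~\S_{l,h}\G_l].
\]
Consider any network with $h$ heads. By Property \ref{p:layer}(b) and
induction, we can choose the $\C_{l,j}$ so that the $\S_{l,j}$ are its
attention matrices and $\cV_l$ lies in the span of the columns of $\G_l$.
The first entry of its output is then $\e_1^\top\G_L\vc$ for some
$\vc\in\R^{gb^L}$.

The coefficients of this polynomial in $\A$ depend polynomially on the
entries of $\vc$ and the $\C_{l,j}$. The number of these entries is
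\[
hg^2\sum_{l<L}b^{2l}+gb^L\le2g^2b^{2L}.
\]
The $\binom{D+k}{k}$ coefficients of degree at most $D$ must take all
real values. A polynomial map into a space of higher dimension has an
image of measure zero. Hence $2g^2b^{2L}\ge\binom{D+k}{k}\ge D^k/k!$,
which gives the second term. The same argument with the original
parameters gives $3Lh(s^2+\om s)\ge D^k/k!$, and hence the lower bound on
the width.

\emph{Upper bound.} Let $x_1,\ldots,x_k$ be the entries of $\A$, and put
$R:=\lceil\log_{b^2}(D+1)\rceil$. Using $k$ layers with constant
attention matrices, we store $x_i\e_{i+2}$ for every $i$. We count layers
from this point and run two processes in the same heads.

\begin{itemize}
\item The first process supplies powers of single variables. Put
$E_0=\{0,1\}$ and $E_{r+1}=E_r+\{0,3^r\}$. By induction,
\[
E_r+E_r=\{0,1,\ldots,3^r+1\}.
\]
Suppose that $x_i^a\e_{i+2}$ is available for all $i$ and all $a\in E_r$.
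Then $\sum_ix_i^{3^r}\e_{i+2}\e_{i+2}^\top$ can be an attention matrix.
With it, one head stores the corresponding vectors for $E_{r+1}$. We call
this a growth. For $\nu\in\{1,2\}$, one head with the constant attention
matrix $\sum_i\e_\nu\e_{i+2}^\top$ stores all $x_i^a\e_\nu$ with
$a\in E_r$. We call this a copy to row $\nu$.

If $h\ge2$, each layer performs a growth and a copy, alternating between
rows 1 and 2. After $l\ge2$ layers, both rows have the powers indexed by
$E_{l-2}$. If $h=1$, we repeat rounds of four growths and two copies.
After $6r$ layers with $r\ge1$, both rows have the powers indexed by
$E_{4r}$, and $3^{4r}\ge2^{6r}$. In both cases we omit further growths
once we reach an $E_r$ with $3^r\ge b^{2R}$. Put $\rho:=\min\{3,b\}$.
After $l\ge6$ layers we then have, for all $i$ and $\nu=1,2$,
\begin{align}
\label{eq:supply}
x_i^a\e_\nu\e_\nu^\top\in\cS_l
\qquad\text{for}\quad 0\le a\le\min\{\rho^{l-6},b^{2R}\}.
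\end{align}

\item The second process builds two lists of monomials, one in row 1 and
one in row 2. It starts after $l_0$ layers from the vectors $\e_1$ and
$\e_2$, and has stages $t=0,\ldots,R-1$ of $k$ layers each. In the $i$-th
layer of stage $t$, the $j$-th head applies
\begin{align}
\label{eq:digit}
x_i^{jb^{2t}}\e_1\e_1^\top+x_i^{jb^{2t+1}}\e_2\e_2^\top
\qquad(j=1,\ldots,h)
\end{align}
to every vector of the two lists. The results are stored and appended to
the lists. At the end, each list has $b^{kR}$ members. The first contains
the monomials whose exponents are below $b^{2R}$ and have nonzero
base-$b$ digits only in even positions. The second contains those with
nonzero digits only in odd positions.
\end{itemize}

To run both processes together, each head uses the sum of the two
attention matrices assigned to it, an unassigned matrix being zero. The
matrices of the first process annihilate vectors supported on rows 1
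and~2. The matrices (\ref{eq:digit}) annihilate vectors supported on the
other rows. So each stored vector is the one described above.

By (\ref{eq:supply}), the matrices (\ref{eq:digit}) are available in time
if $l_0+kt-6\ge(2t+2)\log_\rho b$ for $0\le t<R$. This holds for
\[
l_0=6+\bigl\lceil2\log_\rho b+R\max\{0,\,2\log_\rho b-k\}\bigr\rceil .
\]
The number of layers used is then
\[
l_0+kR=\max\Bigl\{\log_\rho D,\ \frac k2\log_bD\Bigr\}+O(1).
\]
This agrees with (\ref{eq:tradeoff}) when $h\ge2$, since $\rho=3$. It
also agrees when $h=1$, since the second term then dominates in both
expressions.

Finally, every monomial of degree at most $D$ is a product of one
monomial from each list. For any polynomial $f$ of degree at most $D$,
the matrix $f\e_1\e_2^\top$ can therefore be an attention matrix. One
layer applies it to $\e_2$ and stores $f\e_1$. One more layer, with a
constant attention matrix, adds $f$ to the required output entry. The
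whole output takes $2k$ layers. The first process stores
$O(b^{2R})=O(D)$ distinct vectors, and the second stores
$O(b^{kR})=O(D^{k/2})$. This gives the stated width.
\end{proof}

In particular, depth $\log_3D+O(1)$ is possible if and only if
$h+1\ge3^{k/2}$. Below this threshold, no increase of the width
compensates for the missing heads.

\section{Implementation of ridge regression}

\subsection{Ridge regression}

An instance consists of an $n\times d$ design matrix $\X$, labels
$\y\in\R^n$, a ridge parameter $\lambda\ge0$ and a query $\u\in\R^d$. The
target is $\u^\top\evw$, where
\begin{align}
\evw=\F^{-1}\X^\top\y,\qquad \F=\X^\top\X+\lambda\I.
\end{align}
Fix $0<\alpha<\beta$. We call an instance admissible if the eigenvalues
of $\F$ lie in $[\alpha,\beta]$. As in \cite{Vladymyrov,Gatmiry}, we
measure accuracy relative to $\|\u\|\|\evw\|$. The error of a predictor
$\widehat y$ is the least $\eps\in[0,\infty]$ such that
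\begin{align}
\label{eq:error}
|\widehat y-\u^\top\evw|\le\eps\|\u\|\|\evw\|
\end{align}
for all admissible instances, and is $\infty$ if no finite $\eps$ works.
The parameters of a network may depend on $\alpha$ and $\beta$, but not
on the instance. We put
\begin{align}
\kappa=\frac\beta\alpha,\qquad
\gamma=\frac2{\beta-\alpha},\qquad
z_0=\frac{\kappa+1}{\kappa-1},\qquad
\eps_L=\frac1{T_{N_L}(z_0)},
\end{align}
where $T_N(\cos\vartheta)=\cos N\vartheta$. The map
$x\mapsto z_0-\gamma x$ sends $[\alpha,\beta]$ onto $[-1,1]$. For
$0<\eps<1$, the least $L$ with $\eps_L\le\eps$ is
\begin{align}
\label{eq:Lstar}
L^*=\left\lceil\log_3\left(1+\frac{2\arcosh(1/\eps)}{\arcosh z_0}\right)\right\rceil .
\end{align}
Since $\arcosh z_0=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, we have
$L^*=\frac12\log_3\kappa+\log_3\ln(1/\eps)+O(1)$, uniformly for
$\kappa\ge2$ and $\eps\le1/2$.

\subsection{A lower bound for every affine input form}

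We use Chebyshev's extremal inequality \cite{Rivlin}: if $r$ is a real
polynomial of degree at most $N$ and $z_0>1$, then
$|r(z_0)|\le T_N(z_0)\max_{[-1,1]}|r|$.

\begin{property}
\label{p:lower}
Let $L\ge1$. Fix $\lambda=\alpha$ or, if $n\ge d$, any
$\lambda\in[0,\alpha]$. Every polynomial $\widehat y$ of degree at most
$3^L$ in $(\X,\y,\u)$ has error at least $\eps_L$ on the admissible
instances with this $\lambda$.
\end{property}
\begin{proof}
Suppose that the error $\eps$ is finite. Let $\J$ be the $n\times d$
matrix with ones on its diagonal and zeros elsewhere. Take $\X=\sigma\J$,
$\y=t\e_1$ and $\u=t'\e_1$, with $\sigma\ne0$ and
$\sigma^2+\lambda\in[\alpha,\beta]$. This instance is admissible, and
$\evw=\sigma t(\sigma^2+\lambda)^{-1}\e_1$.

Let $f(\sigma)$ be the coefficient of $tt'$ in $\widehat y$, so that
$\deg f\le3^L-2$. By (\ref{eq:error}), $\widehat y$ vanishes when
$tt'=0$. Dividing (\ref{eq:error}) by $|\u^\top\evw|$ and letting
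$t,t'\to0$ gives
\[
\bigl|1-(\sigma^2+\lambda)f(\sigma)/\sigma\bigr|\le\eps .
\]
Write $(f(\sigma)-f(-\sigma))/(2\sigma)=p(\sigma^2)$, where
$\deg p\le N_L-1$. Averaging over $\pm\sigma$ and using continuity, we see
that $1-xp(x-\lambda)$ has absolute value at most $\eps$ on
$[\alpha,\beta]$. This polynomial has degree at most $N_L$ and equals $1$
at $x=0$. Chebyshev's inequality in the variable $z_0-\gamma x$ gives
$1\le T_{N_L}(z_0)\eps$.
\end{proof}

By Property \ref{p:layer}(a), this bound holds for every LSA or ELSA
network of depth $L$ whose input is affine in $(\X,\y,\u)$ for fixed
$\lambda$. The numbers of rows, columns and heads are irrelevant.

\subsection{Implementation by linear self-attention}

In this subsection we assume $n\ge d$. We first take $\lambda=0$ and use
the masked LSA of \cite{Vladymyrov,Gatmiry}, with samples as rows and
with $d$ additional zero columns:
\begin{align}
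\label{eq:standard}
\H_0=\begin{bmatrix}\X&\O&\y\\ \u^\top&\O&0\end{bmatrix},\qquad
\H_{l+1}=\H_l+(\H_l\W_{l,3})(\H_l\W_{l,1})^\top\M\H_l\W_{l,2}.
\end{align}
Here $\M={\rm diag}(1,\ldots,1,0)$. The prediction is minus the bottom
right entry of the last state.

Define the polynomials and constants
\[
C_l(x)=T_{3^l}(z_0-\gamma x),\qquad c_l=C_l(0)>1,\qquad \Delta_l=c_l-C_l .
\]
We have $\Delta_0=\gamma x$, and $T_3(z)=4z^3-3z$ gives
\begin{align}
\label{eq:triple}
C_{l+1}=4C_l^3-3C_l,\qquad
\Delta_{l+1}=(4C_l^2+4c_lC_l+4c_l^2-3)\Delta_l .
\end{align}

\begin{property}
\label{p:lsa}
For every $L\ge1$, there is a network (\ref{eq:standard}) of depth $L$,
with weights independent of $n$, whose error for $\lambda=0$ is at most
$\prod_{l=0}^{L-1}c_l^{-1}$. The least depth at which this model has
error at most $\eps\in(0,1)$ is $L^*$ or $L^*+1$.
\end{property}
\begin{proof}
Put $\zeta_l=3c_l+{\rm i}\sqrt{3c_l^2-3}$. For real $x$, the second
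identity in (\ref{eq:triple}) reads
$\Delta_{l+1}=|\zeta_l-2\Delta_l|^2\Delta_l$. Define complex polynomials
$\omega_l$ and real numbers $\gamma_l$ by
\[
\omega_0=1,\quad \omega_{l+1}=(1-2\Delta_l/\zeta_l)\omega_l,\qquad
\gamma_0=\gamma,\quad \gamma_{l+1}=|\zeta_l|^2\gamma_l .
\]
Write $\omega_l=a_l+{\rm i}b_l$ with real polynomials $a_l$ and $b_l$. By
induction, $\Delta_l=\gamma_lx(a_l^2+b_l^2)$.

Let $\oX$ be the first $d$ columns of $\H_0$, and let $\overline\y$ be
its last column. We maintain
\[
\H_l=\bigl[\,\oX a_l(\F)~~~\oX b_l(\F)~~~\overline\y-\oX\w_l\,\bigr],
\qquad \w_0=\boldsymbol0 .
\]
The first two blocks provide the masked attention matrix
$\S=\gamma_l\oX(a_l^2+b_l^2)(\F)\oX^\top\M$. Since $\oX^\top\M\oX=\F$ and
$\oX^\top\M\overline\y=\F\evw$, we have
\[
\S\oX=\oX\Delta_l(\F),\qquad
\S(\overline\y-\oX\w_l)=\oX\Delta_l(\F)(\evw-\w_l).
\]
Regard the first two blocks as the real and imaginary parts of one
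complex block. Choose the real matrix $\W_{l,2}$ that multiplies this
block by $-2/\zeta_l$ and the last column by $-1/c_l$. Then $\H_{l+1}$
has the required form, with
\[
\evw-\w_{l+1}=c_l^{-1}C_l(\F)(\evw-\w_l).
\]
The prediction is $\u^\top\w_L$, and $|C_l|\le1$ on $[\alpha,\beta]$. This
proves the error bound. At depth $L+1$ the bound is at most
$c_L^{-1}\le\eps_L$. The last claim follows from this and Property
\ref{p:lower}.
\end{proof}

The situation changes when $\lambda$ is listed in the prompt like the
other variables. We use Bernstein's theorem \cite{Bernstein}: for an
absolute constant $c_*>0$, every polynomial of degree at most $N\ge1$
differs from $|t|$ by at least $c_*/N$ somewhere on $[-1,1]$.

\begin{property}
\label{p:nobias}
Suppose that $\H_0$ is a linear function of $(\X,\y,\lambda,\u)$ with no
constant term. Then every entry of an LSA network of depth $L$ has error
at least $c_*\min\{1,\kappa-1\}/(3^L+2)$, for any width and any number of
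heads.
\end{property}
\begin{proof}
Without biases, $\widehat y$ is an odd function of $(\X,\y,\lambda,\u)$.
Fix $\X=\sqrt\alpha\J$, $\y=\sqrt\alpha\e_1$ and $\u=\e_1$, and let
$\varphi(\lambda)$ be the output. Then
$\varphi(-\lambda)=-\widehat y(-\X,-\y,\lambda,-\u)$. If the error is
$\eps$, it follows that
\[
\left|\varphi(\lambda)-\frac{\alpha}{\alpha+|\lambda|}\right|\le\eps
\qquad\text{for}\quad|\lambda|\le a:=\min\{\alpha,\beta-\alpha\}.
\]
So $\alpha-(\alpha^2-\lambda^2)\varphi(\lambda)/\alpha$ is within
$\alpha\eps$ of $|\lambda|$ on $[-a,a]$. Its degree is at most $3^L+2$,
and Bernstein's theorem gives $\alpha\eps\ge c_*a/(3^L+2)$.
\end{proof}

\subsection{Implementation by extended linear self-attention}

We now attain the lower bound exactly, with $\lambda$ read from the
prompt. The enumerated input form of \cite{Hagiwara} is the
$d\times(2n+2d+3)$ matrix
\begin{align}
\label{eq:input}
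\H_{\rm in}=\bigl[\,\X^\top~~\Y_0^\top~~\lambda\I~~\sqrt\eta\,\I~~\u~~\boldsymbol0~~\w_0\,\bigr],
\qquad \Y_0^\top=\e_d\y^\top .
\end{align}
The learning rate $\eta$ and the initial vector $\w_0$ are arbitrary
constants. Our constructions do not need their values.

\begin{property}
\label{p:main}
Let $n,d,L\ge1$, and append $3(n+2d+1)$ zero columns to
(\ref{eq:input}). There is an ELSA network of depth $L$ with three heads
whose bottom right entry has error exactly
\[
\eps_L=1\Big/T_{(3^L-1)/2}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr).
\]
No network of depth $L$ with an affine input form has a smaller error,
whatever its size. Hence the least depth for error at most $\eps\in(0,1)$
is $L^*$ in (\ref{eq:Lstar}).
\end{property}
\begin{proof}
By Property \ref{p:lower}, it suffices to achieve error at most $\eps_L$.

\emph{A recursion for $T_{N_l}$.} Put $\tau(x)=\gamma(x-\alpha)$, so that
$1-\tau=z_0-\gamma x$. Define polynomials in $x$ by $f_0=g_0=1$ and
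\begin{align}
\label{eq:fg}
f_{l+1}=(3-2\tau f_l^2)f_l,\qquad
g_{l+1}=g_l-\tau(2f_lg_l-1)f_l .
\end{align}
We claim that, when $\tau=2\sin^2\vartheta$ with $0<\vartheta<\pi/2$,
\[
f_l=\frac{\sin(3^l\vartheta)}{\sin\vartheta},\qquad
g_l=\cos((3^l-1)\vartheta).
\]
The first formula follows from $\sin3\xi=3\sin\xi-4\sin^3\xi$. For the
second, put $\xi=3^l\vartheta$. The induction hypothesis gives
$2f_lg_l-1=\sin(2\xi-\vartheta)/\sin\vartheta$, and so
\[
g_{l+1}=\cos(\xi-\vartheta)-2\sin(2\xi-\vartheta)\sin\xi=\cos(3\xi-\vartheta).
\]
As $1-\tau=\cos2\vartheta$, we obtain the polynomial identity
$g_l=T_{N_l}(z_0-\gamma x)$. Also $f_l(0)\ge3^l$, because $\tau(0)<0$.

We normalize these polynomials by
\[
p_l=\frac{f_l}{f_l(0)},\qquad
q_l=\frac{g_l+(g_L(0)-g_l(0))p_l}{g_L(0)}\qquad(0\le l\le L).
\]
Then $p_0=q_0=1$, $p_l(0)=q_l(0)=1$ and $q_L=\eps_Lg_L$. Let
\[
\cK_l={\rm span}\{1,\ \tau,\ p_l\tau f_l,\ q_l\tau f_l\}.
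\]
Both $f_l$ and $g_l$ are linear combinations of $p_l$ and $q_l$. By
(\ref{eq:fg}), the polynomials $f_l$, $f_{l+1}$ and $g_{l+1}-g_l$
therefore belong to $\cK_lf_l$. Hence
\begin{align}
\label{eq:increment}
p_{l+1}-p_l=\phi_lf_l,\qquad q_{l+1}-q_l=\psi_lf_l
\qquad\text{with}\quad\phi_l,\psi_l\in\cK_l .
\end{align}
Evaluation at $x=0$ shows that $\phi_l(0)=\psi_l(0)=0$.

\emph{The state.} For a polynomial $q$, define the row vector
$\delta[q]=\evw^\top(q(\F)-q(0)\I)$. It is linear in $q$ and satisfies
\begin{align}
\label{eq:delta}
\delta[1]=\boldsymbol0^\top,\qquad
\delta[\tau]=\gamma\y^\top\X,\qquad
\delta[qr]=\delta[q]\,r(\F)+q(0)\,\delta[r].
\end{align}
Put
\[
\V=\bigl[\,\X^\top~~(\lambda-\alpha)\I~~\I~~\u\,\bigr],\qquad
\V_l=f_l(\F)\V .
\]
Since $\tau(\F)=\gamma(\X^\top\X+(\lambda-\alpha)\I)$, there is a constant
matrix $\Lambda$ with $\V\Lambda\V^\top=\tau(\F)$. We maintain
\begin{align}
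\label{eq:state}
\H_l=\bigl[\,\H_{\rm in}\quad 3^{-l}\V_l-\V\quad
\e_d\delta[p_l]\V\quad -\e_d\delta[q_l]\V\,\bigr].
\end{align}
For $l=0$ the last three blocks are zero, as required. If
(\ref{eq:state}) holds, then $\cV_l$ contains the columns of $\Y_0^\top$,
$\V$, $\V_l$, $\e_d\delta[p_l]\V$ and $\e_d\delta[q_l]\V$.

\emph{One layer.} By (\ref{eq:fg}), (\ref{eq:increment}) and
(\ref{eq:delta}), passing from $l$ to $l+1$ adds $\S_1\V_l$, $\S_2\V_l$
and $\S_3\V_l$ to the last three blocks, where
\[
\S_1=-2\cdot3^{-l-1}\V_l\Lambda\V_l^\top,\qquad
\S_2=\e_d\delta[\phi_l],\qquad
\S_3=-\e_d\delta[\psi_l].
\]
It remains to check that these have the form in Property
\ref{p:layer}(b). This is clear for $\S_1$. For the others, we examine
the generators of $\cK_l$. We have $\e_d\delta[1]=\O$ and
$\e_d\delta[\tau]=\gamma\Y_0^\top(\X^\top)^\top$. For $q\in\{p_l,q_l\}$,
two uses of the product rule in (\ref{eq:delta}) give
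\begin{align*}
\e_d\delta[q\tau f_l]
={}&(\e_d\delta[q]\V)\,\Lambda\V_l^\top
+\gamma\Y_0^\top\bigl(f_l(\F)\X^\top\bigr)^\top\\
&+\tau(0)f_l(0)\,(\e_d\delta[p_l])\,\I^\top .
\end{align*}
Here $f_l(\F)\X^\top$ is the first block of $\V_l$, and $\e_d\delta[p_l]$
is the third block of $\e_d\delta[p_l]\V$. Collect the terms that share
the factor $\V_l^\top$, $\Y_0^\top$ or $\I^\top$. For every
$\phi\in\cK_l$, this writes $\e_d\delta[\phi]$ as a sum of at most
$(n+2d+1)+n+d$ products $\p\q^\top$ with $\p,\q\in\cV_l$. This number is
less than the width $5n+8d+6$. So three heads perform the update.

\emph{The output.} The bottom right entry of $\H_L$ is
\[
-\delta[q_L]\u=\evw^\top\u-\eps_L\,\evw^\top T_{N_L}(z_0\I-\gamma\F)\u .
\]
For an admissible instance, $z_0\I-\gamma\F$ is symmetric with spectrum
in $[-1,1]$. The last term is therefore at most $\eps_L\|\u\|\|\evw\|$ in
absolute value.
\end{proof}

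One more layer removes the need for extra columns. The input, the width
and the number of heads are then those of \cite{Hagiwara}.

\begin{property}
\label{p:nopad}
For $L\ge1$, there is an ELSA network of depth $L+1$ with four heads and
$\H_0=\H_{\rm in}$ that has error at most $\eps_L$.
\end{property}
\begin{proof}
The first layer uses the attention matrices $\X^\top\X$, $\X^\top\Y_0$,
$\e_d\u^\top$ and $\I$. The last of these can subtract the old contents
of a block. We replace the third, fourth and last blocks of
(\ref{eq:input}) by
\[
C_0(\F)=(z_0-\gamma\lambda)\I-\gamma\X^\top\X,\qquad
\e_d\u^\top,\qquad
\Delta_0(\F)\evw=\gamma\X^\top\Y_0\e_d .
\]
Suppose that the state contains the symmetric matrix $\C=C_l(\F)$ and the
vector $\v=\Delta_l(\F)\evw$. By (\ref{eq:triple}), passing to $l+1$ adds
\[
(4\C^2-4\I)\C\quad\text{and}\quad(4\C^2+4c_l\C+(4c_l^2-4)\I)\v
\]
to them. Each matrix in parentheses is a sum of $2d$ permitted products
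$\p\q^\top$, so two heads suffice. After $L-1$ such layers we reach
$l=L-1$.

In the last layer, one head adds $2\e_d\u^\top(\C+c_l\I)\v/T_2(c_l)$ to
the zero column. Since $2(C_l+c_l)\Delta_l=T_2(c_l)-T_2(C_l)$, the last
entry of that column is
\[
\u^\top\evw-\u^\top T_N(z_0\I-\gamma\F)\evw/T_N(z_0),
\qquad N=2\cdot3^{L-1}.
\]
As $N\ge N_L$, the error is at most $\eps_L$.
\end{proof}

We close this section with four comments.
\begin{itemize}
\item For $\kappa=10^4$ and $\eps=10^{-6}$, (\ref{eq:Lstar}) gives
$L^*=7$. Thus seven layers suffice and six do not. The gradient descent
network of \cite{Hagiwara}, started at zero with the best constant
learning rate, needs about $138{,}000$ layers for the same guarantee.

\item The existence of some network of depth $L$ with error $\eps_L$ can
also be derived by monomial expansion, as in Property \ref{p:class} or
\cite{Gai}. The numbers of heads and columns then grow with $L$. In
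Property \ref{p:main}, both are independent of $L$ and $\kappa$.

\item Property \ref{p:main} reads only the blocks $\X^\top$, $\Y_0^\top$,
$\lambda\I$ and $\u$. On the input formed by these blocks and zero
columns, with $n\ge d$ and fixed $\kappa$, Property \ref{p:nobias} shows
that LSA needs $\log_3(1/\eps)-O(1)$ layers. ELSA needs only
$\log_3\ln(1/\eps)+O(1)$. This is a quantitative form of the advantage of
biases argued in \cite{Hagiwara}. The gap disappears if LSA is given a
constant identity block.

\item Our constructions use exact real arithmetic and known bounds
$\alpha$ and $\beta$. Unlike those of \cite{Hagiwara}, their parameters
vary from layer to layer.
\end{itemize}

\section{Conclusions and future works}

We described the maps computed by ELSA networks at every depth, and
determined up to an additive constant how the depth needed for all
polynomial maps depends on the number of heads. For ridge regression,
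$L$ layers have exactly the worst-case accuracy of $(3^L-1)/2$ steps of
Chebyshev iteration. Three heads and linear width reach this accuracy,
and a larger network of the same depth cannot improve it. We do not know
whether fewer heads can attain $\eps_L$ exactly at linear width, or
whether Property \ref{p:heads} holds without extra rows. The effect of
rounding errors, and whether training finds these parameters, also remain
to be studied.

\begin{thebibliography}{99}

\bibitem{Akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou,
``What learning algorithm is in-context learning? Investigations with
linear models'', arXiv:2211.15661, 2022.

\bibitem{Bai} Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei, ``Transformers
as statisticians: Provable in-context learning with in-context algorithm
selection'', arXiv:2306.04637, 2023.

\bibitem{Bernstein} S. Bernstein, ``Sur la meilleure approximation de
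$|x|$ par des polynomes de degr\'es donn\'es'', Acta Math., vol.37,
pp.1--57, 1914.

\bibitem{Brown} T. Brown et al., ``Language models are few-shot
learners'', arXiv:2005.14165, 2020.

\bibitem{Fu} D. Fu, T.-Q. Chen, R. Jia, V. Sharan, ``Transformers learn
to achieve second-order convergence rates for in-context linear
regression'', arXiv:2310.17086, 2023.

\bibitem{Gai} K. Gai, X. Li, S. Zhang, ``Lie generation and optimal-depth
representation for unnormalized linear attention'', arXiv:2612.06913,
2026.

\bibitem{Garg} S. Garg, D. Tsipras, P. Liang, G. Valiant, ``What can
transformers learn in-context? A case study of simple function classes'',
arXiv:2208.01066, 2022.

\bibitem{Gatmiry} K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka,
S. Kumar, ``On the role of depth and looping for in-context learning with
task diversity'', arXiv:2410.21698, 2024.

\bibitem{Giannou} A. Giannou, L. Yang, T. Wang, D. Papailiopoulos,
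J. D. Lee, ``How well can transformers emulate in-context Newton's
method?'', arXiv:2403.03183, 2024.

\bibitem{GV} G. H. Golub, R. S. Varga, ``Chebyshev semi-iterative methods,
successive overrelaxation iterative methods, and second order Richardson
iterative methods'', Numer. Math., vol.3, 1961.

\bibitem{Hagiwara} K. Hagiwara, ``An extension of linear self-attention
for in-context learning'', arXiv:2503.23814, 2025.

\bibitem{Levine} Y. Levine, N. Wies, O. Sharir, H. Bata, A. Shashua,
``The depth-to-width interplay in self-attention'', arXiv:2006.12467,
2020.

\bibitem{Lutz} P. Lutz, A. Gangrade, H. Daneshmand, V. Saligrama,
``Linear transformers implicitly discover unified numerical algorithms'',
arXiv:2509.19702, 2025.

\bibitem{Oswald} J. von Oswald et al., ``Transformers learn in-context by
gradient descent'', arXiv:2212.07677, 2022.

\bibitem{Pan} V. Pan, R. Schreiber, ``An improved Newton iteration for
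the generalized inverse of a matrix, with applications'', SIAM J. Sci.
Stat. Comput., vol.12, 1991.

\bibitem{PS} M. S. Paterson, L. J. Stockmeyer, ``On the number of
nonscalar multiplications necessary to evaluate polynomials'', SIAM J.
Comput., vol.2, pp.60--66, 1973.

\bibitem{Rivlin} T. J. Rivlin, ``Chebyshev Polynomials'', 2nd ed., Wiley,
1990.

\bibitem{Vladymyrov} M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge,
``Linear transformers are versatile in-context learners'',
arXiv:2402.14180, 2024.

\end{thebibliography}

\end{document}
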